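# Nonparametric quantile forecasts for Markov time series with asymptotically i.i.d. violations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study forecasts of the conditional $\theta$-quantile of a time series whose dynamics are unknown. Backtests of value-at-risk check whether the violations of such forecasts are i.i.d. Bernoulli($\theta$), a property which estimation error usually destroys. We show that it can be restored asymptotically without changing the rate of convergence. We assume a Markov model of known order with compact covariate space, a Hölder continuous and uniformly minorized transition law, and a conditional density bounded above and below near the quantile. We construct randomized forecasts which attain the optimal uniform rate for any given smoothness and dimension. Their violations after time $N$, over the whole infinite future, are within $O(N^{-c})$ of an i.i.d. sequence in total variation. Hence all backtests based on the violations alone have their nominal level asymptotically. If the smoothness is less than half the dimension, this result, which is uniform over the model class, fails when the Markov property is replaced by geometric mixing.

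**Keywords:** conditional quantile, quantile autoregression, value-at-risk, backtesting, estimation risk, total variation

## 1 Introduction

Let $V_t=(Y_t,S_t)$, $t\ge1$, be an observed time series with a real response $Y_t$ and risk factors $S_t\in[0,1]^m$. The factors may contain exogenous variables as well as a bounded transform of $Y_t$. The covariate at time $t$ is $X_t=(S_{t-1},\dots,S_{t-p})\in\mathcal X=[0,1]^d$, where $d=mp$. For fixed $0<\theta<1$ we work in the quantile autoregressive model

$$Y_t=\mu_\theta(X_t)+Z_t,\tag{1.1}$$

in which $Z_t$ has conditional $\theta$-quantile $0$ given the past. An example is the nonparametric AR-ARCH model

$$Y_t=\mu(X_t)+\sigma(X_t)e_t\tag{1.2}$$

with i.i.d. innovations $e_t$, which need not have any moments.

A *forecaster* computes $q_t\in\mathbb R$ from $X_1,V_1,\dots,V_{t-1}$ and, possibly, independent random numbers. Its *violations* are $I_t=1\{Y_t\le q_t\}$. For continuous conditional distributions, the violations of the true quantile $\mu_\theta(X_t)$ are i.i.d. Bernoulli($\theta$). This is the null hypothesis of the value-at-risk backtests of Kupiec (1995) and Christoffersen (1998).

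Franke, Mwita and Wang (2013) prove a uniform rate for a kernel estimate of $\mu_\theta$ (compare also Cai, 2002), and then judge the estimate by backtesting. A rate, however, does not make the null hypothesis of a backtest true. An error of order $r_n$ in the violation probabilities is guaranteed to be invisible only in windows of length $o(r_n^{-2})$, which for nonparametric rates is much less than the sample size $n$. In a window of length $n$, a bias of this order shifts the standardized number of violations by $\sqrt n\,r_n\to\infty$. On the other hand, i.i.d. violations alone are worthless, as they can be produced by choosing at random between absurdly high and absurdly low forecasts.

We ask whether a forecaster can have both properties, and we show that it can under the Markov assumptions (A1)–(A3) below. Take any estimate of $\mu_\theta$ with a polynomial uniform rate, and put a band around it. Our forecast is one of the two edges of this band, chosen at random. From some finite random time on, its violations *coincide* with an i.i.d. Bernoulli($\theta$) sequence. No relation between smoothness and dimension is required, although errors of order $n^{-1/2}$ have to be concealed and the estimate may converge as slowly as $n^{-1/100}$. We also show that, for smoothness below $d/2$, no such result holds uniformly over geometrically mixing processes.

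The closest result known to us is the theorem of Vovk (2002) that on-line conformal predictors make exactly i.i.d. errors on exchangeable data. Vovk et al. (2005) extend it to models with suitable sufficient statistics. For dependent data, Oliveira et al. (2024), Zheng and Proutiere (2024), Barber and Pananjady (2026) and Dai et al. (2026) control coverage probabilities or frequencies, the last paper by means of kernel estimates for Markov processes. Gibbs and Candès (2021) control the long-run frequency by feedback. None of these results for dependent data identifies the joint law of the violations. Zhai et al. (2026) show that the violation count of split conformal prediction in general does not have the binomial variance.

In parametric models, Escanciano and Olmo (2010) correct particular backtests for estimation risk, and Gourieroux and Zakoïan (2013) correct the forecast for its coverage bias. Sandroni (2003) shows that an ignorant forecaster can pass a test which is given in advance. In our result the test may be chosen afterwards, with knowledge of the algorithm and of the true model.

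The proof has two parts. First, we hide the remaining estimation error behind a larger secret perturbation, and cancel the posterior mean of that perturbation by feedback. This combines two familiar devices: masking a shift by noise (Dwork et al., 2006) and the innovations principle of filtering (Kailath, 1968; compare Rásonyi et al., 2009). It works when the error lies in a known space of small dimension. Secondly, we show that the part of the error which the violations reveal lies, up to $1/n$, in a space of dimension $n^{o(1)}$ that can be computed from the data.

Section 2 contains the construction, the assumptions and the main results. Section 3 applies them to AR-ARCH models and to backtesting. The proofs are in the appendix.

## 2 Asymptotic behaviour of randomized quantile forecasts

We write $|\cdot|$ for the maximum norm of a vector. The symbol $\|\cdot\|$ denotes the supremum norm of a function, the total variation norm of a signed measure, and the largest row norm of a kernel or matrix. We put $d_{TV}(P,Q)=\frac12\|P-Q\|$. Let $\nu$ be the Bernoulli law with $\nu_1=\theta$, $\nu_0=1-\theta$, and let $\theta_*=\min(\theta,1-\theta)$. The $\sigma$-algebra $\mathcal F_t$ is generated by $X_1,V_1,\dots,V_t$ and the random numbers used for $q_1,\dots,q_t$.

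Time is divided into epochs $n<t\le2n$, $n=2,4,8,\dots$. The input of the construction is the following.

**(B1)** $\hat\mu_n$ is a measurable estimate of $\mu_\theta$ based on the data up to time $n/2$. The numbers $r_n$ are deterministic, and $n^{-1/2+\delta}\le r_n\le n^{-\delta}$ for some $\delta>0$ and all $n\ge n_0$.

For one epoch put
$$r=r_n,\qquad j=\Big\lfloor\frac{\delta\log n}{2\log(1/\theta_*)}\Big\rfloor,\qquad k=\lceil\log^2n\rceil .$$

*Step 1: two curves and a preliminary rule.* Let $q^0=\hat\mu_n-2r$ and $q^1=\hat\mu_n+2r$. For $n/2<t\le n$ let $H^i_t=1\{Y_t\le q^i(X_t)\}$. For a word $v\in\{0,1\}^j$, let $T_v$ be the set of times $n/2+j<t\le n$ with $(H^0_{t-j},\dots,H^0_{t-1})=v$. Let $\hat\ell(v)$ and $\hat s(v)$ be the averages over $T_v$ of $H_t^0$ and of $H^1_t-H^0_t$, and put

$$a^\circ(v)=\frac{\theta-\hat\ell(v)}{\hat s(v)}.\tag{2.1}$$

This estimates the probability with which the upper curve should be used after the violations $v$. We also regard $\hat s$ and $a^\circ$ as functions of a binary history $w=(\dots,w_{-2},w_{-1})$, through its last $j$ letters.

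*Step 2: a space of corrections.* Partition $\mathcal X$ into a regular grid of cubes of side $h=1/\lceil n^{1/(8d)}\rceil$, and let $[x]$ be the centre of the cube containing $x$. Among the times $n/2<t\le n$ with $[X_t]=z$, let $\nu_i\hat P_i(z,z')$ be the relative frequency of the event $\{H_t^0=i,\ [X_{t+1}]=z'\}$. For a word $u=u_1\dots u_l$ write $\hat P_u=\hat P_{u_1}\cdots\hat P_{u_l}$; we use the same notation for other kernels.

Let $\mathcal M$ be a linear space of matrices, of smallest dimension $D_0$, which has distance at most $n^{-2}$ from every $\hat P_u$ with $u$ of length at most $k$. Choose such an approximant for each $u$, and let $\chi_1(u),\dots,\chi_{D_0}(u)$ be its coordinates in a fixed basis of $\mathcal M$.

We call the following functions of $w$ *building blocks*. In each case the subword occupies a fixed position within the last $k^2$ letters.

- The constant $1$ and the single letters.
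- $a^\circ(v)$ and $1/\hat s(v)$, for a subword $v$ of length $j$.
- $\chi_i(u)$, for $i\le D_0$ and a subword $u$ of length at most $k$.

Let $\mathcal E$ be the space of polynomials of degree at most $\log\log n$ in the building blocks, regarded as functions of $w$, and let $D=\dim\mathcal E$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. So $\mathcal E$ has a basis $\phi=(\phi_1,\dots,\phi_D)$ with

$$\|\phi_i\|=1,\qquad |b|\le\|\langle b,\phi\rangle\|\quad\text{for all }b\in\mathbb R^D.\tag{2.2}$$

*Step 3: perturbation and feedback.* Let $G$ be uniform on $\mathcal G=\{g\in\mathbb R^D:|g|\le(D\log n)^{-1}\}$, and put $W_t=(\dots,0,0,I_{n+1},\dots,I_{t-1})$. Define an auxiliary law $Q$ for $(G,I_{n+1},\dots,I_{2n})$ recursively by

$$\begin{aligned}
\bar G_t&=E_Q[G\mid I_{n+1},\dots,I_{t-1}],\\
u_t(g)&=\hat s(W_t)\,\langle g-\bar G_t,\phi(W_t)\rangle,\\
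Q(I_t=1\mid G,I_{n+1},\dots,I_{t-1})&=\theta+u_t(G).
\end{aligned}\tag{2.3}$$

Here $|u_t(g)|\le2/\log n$ on $\mathcal G$, and $\bar G_t$ is a known function of the past violations. The forecaster draws $G$ once per epoch, keeps it secret, and computes from the actual violations

$$a_t=a^\circ(W_t)+\langle G-\bar G_t,\phi(W_t)\rangle .\tag{2.4}$$

With a fresh uniform variable $U_t$ on $[0,1]$, the forecast is

$$q_t=q^1(X_t)\ \text{ if }U_t\le a_t,\qquad q_t=q^0(X_t)\ \text{ otherwise}.\tag{2.5}$$

If a denominator above vanishes, or $j=0$, or $2/\log n>\theta_*/2$, we use $q_t=\hat\mu_n(X_t)$ throughout the epoch. The choices in Step 2 depend on the data only through finitely many counts, so they are measurable.

We need the following assumptions, with constants $\gamma,\kappa\in(0,1]$ and $L<\infty$. The initial state $X_1$ is arbitrary.

**(A1)** The conditional law of $V_t$ given $\mathcal F_{t-1}$ is $K(X_t,\cdot)$, where $\|K(x,\cdot)-K(x',\cdot)\|\le L|x-x'|^\gamma$.

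**(A2)** Let $F_x$ be the distribution function of $Y$ under $K(x,\cdot)$. On $[\mu_\theta(x)-\kappa,\mu_\theta(x)+\kappa]$ it has a density with values in $[\kappa,L]$.

**(A3)** There are probability measures $\lambda_0,\lambda_1$ on $[0,1]^m$ such that, for all $x$ and $i=0,1$,
$$K\big(x,\{1\{Y\le\mu_\theta(x)\}=i,\ S\in\cdot\}\big)\ge\kappa\lambda_i .$$
Moreover, $K(x,\{S\in\cdot\})$ is at least $\kappa$ times Lebesgue measure on $[0,1]^m$.

**Theorem 2.1.** *Assume (A1)–(A3) and (B1). The forecasts (2.5) satisfy $|q_t-\hat\mu_n(X_t)|\le2r_n$ for $n<t\le2n$. On an extension of the probability space there are i.i.d. Bernoulli($\theta$) variables $B_t$ such that, for all $N\ge2$,*

$$P(I_t\ne B_t\text{ for some }t>N)\le CN^{-c}+P\big(\|\hat\mu_n-\mu_\theta\|>r_n\text{ for some epoch }n>N/2\big).\tag{2.6}$$

*The constants $C,c>0$ depend only on $\theta,m,p,\gamma,\kappa,L,\delta,n_0$. In particular, if almost surely $\|\hat\mu_n-\mu_\theta\|\le r_n$ for all large $n$, then almost surely $I_t=B_t$ for all large $t$.*

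The last hypothesis is an almost sure uniform rate on $\mathcal X$, which is the kind of result proved by Franke, Mwita and Wang (2013).

To obtain the optimal rate, let $\Sigma(\beta,L)$ be the usual Hölder ball on $\mathcal X$. Its members have partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ bounded by $L$, and those of highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Theorem 2.2.** *For every $\beta>0$ and all $\theta,m,p,\gamma,\kappa,L$ there are a forecaster and constants $C,c>0$ with the following property. Assume (A1)–(A3) and $\mu_\theta\in\Sigma(\beta,L)$. Then, on an extension of the probability space, there are i.i.d. Bernoulli($\theta$) variables $B_t$ such that for each $N\ge2$, with probability at least $1-CN^{-c}$,*

$$I_t=B_t\quad\text{and}\quad|q_t-\mu_\theta(X_t)|\le C\Big(\frac{\log t}{t}\Big)^{\beta/(2\beta+d)}\qquad\text{for all }t>N.\tag{2.7}$$

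The proof gives this error bound uniformly on $\mathcal X$ for both curves $q^0$ and $q^1$. It is the minimax rate for uniform estimation already in regression with i.i.d. data (Stone, 1982).

Rates for kernel estimates are usually proved under mixing conditions, and one might expect these to suffice here too. They do not. Fix a density $f$ of bounded variation which has $\theta$-quantile $0$ and equals a constant $f_0>0$ near $0$. Let $\mathcal P(\beta,\rho)$ be the class of stationary processes $(X_t,Y_t)$ on $[0,1]^d\times\mathbb R$ with the following properties.

**(C1)** $Y_t=\mu_\theta(X_t)+e_t$ with $\mu_\theta\in\Sigma(\beta,1)$, where $e_t$ has density $f$ and is independent of $X_t$ and $(X_i,Y_i)_{i<t}$.

**(C2)** Given $(X_i,Y_i)_{i<t}$, the covariate $X_t$ has a density with values in $[\frac12,\frac32]$. The $\varphi$-mixing coefficient of the process at lag $i$, and hence its $\alpha$-mixing coefficient, is at most $\rho^i$.

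As before, the forecaster knows $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$ when it chooses $q_t$.

**Theorem 2.3.** *Let $\beta<d/2$. There is a $\rho<1$ for which the following holds. If a forecaster satisfies, for some $\epsilon_n=o(1/\log n)$,*
$$\sup_{P\in\mathcal P(\beta,\rho)}P\Big(\max_{n<t\le2n}|q_t-\mu_\theta(X_t)|>\epsilon_n\Big)\to0,$$
*then*
$$\sup_{P\in\mathcal P(\beta,\rho)}d_{TV}\big(\mathcal L_P(I_{n+1},\dots,I_{2n}),\nu^n\big)\to1 .$$

Theorems 2.1 and 2.2 are asymptotic existence results. The exponent $c$ produced by the proof is small, and we claim neither computational efficiency nor good behaviour at the sample sizes of daily financial data.

## 3 Application

### 3.1 AR-ARCH models

Consider (1.2), where $S_t$ is $Y_t$ clipped to an arbitrary interval $[-M,M]$ and rescaled to $[0,1]$. Let $\mu$ and $\sigma>0$ be Hölder continuous on $\mathcal X$. Let $e_t$ have an unknown positive, continuously differentiable density $f_e$ with $\int(1+|y|)|f_e'(y)|\,dy<\infty$. This includes the normal law and all Student laws, among them $t_2$ and the Cauchy law.

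On compact parameter sets, the location-scale family of $f_e$ is Lipschitz in total variation, which gives (A1). Positivity and continuity of $f_e$ give (A2) and the Lebesgue minorization in (A3). The events $\{Y\le\min(-M,\inf\mu_\theta)\}$ and $\{Y>\max(M,\sup\mu_\theta)\}$ have probabilities bounded below in $x$. So (A3) holds with $\lambda_1$ and $\lambda_0$ the point masses at $0$ and $1$.

The assumptions also hold, with $S_t=Y_t$, for every Markov chain of order $p$ on $[0,1]$ whose transition density is bounded above and below and is uniformly Hölder continuous in the conditioning variables. They do not cover ARCH models with unclipped regressors, or GARCH models.

### 3.2 Backtesting

In the setting of Theorem 2.2 we have

$$\sup_A\big|P\big((I_{N+1},I_{N+2},\dots)\in A\big)-\nu^\infty(A)\big|\le CN^{-c},\tag{3.1}$$

where $A$ ranges over all measurable sets of binary sequences. Thus every test of the violations after time $N$ has the rejection probability which it would have for the true quantile, up to $CN^{-c}$. This covers the tests of Kupiec and Christoffersen, the duration and spectral tests in Berkowitz et al. (2011), and sequential monitoring without a fixed horizon. The critical values need no correction, and the length of the test window is unrestricted.

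Tests which also use the forecasts are not covered. An example is the CAViaR test of Engle and Manganelli (2004) with $q_t$ as a regressor. For the class of all such tests, an analogue of (3.1) is impossible even in the simplest model. This follows from a superefficiency argument of a known type (compare Dawid, 1984, and Vovk, 2009).

**Proposition 3.1.** *Let the $Y_t$ be i.i.d. $N(\vartheta,1)$, without covariates. For every forecaster and all but countably many $\vartheta$, there is an event determined by $(q_t,I_t)_{t\ge1}$ which has probability one, but has probability zero under every law satisfying $P(I_t=1\mid q_1,\dots,q_t,I_1,\dots,I_{t-1})=\theta$ for all $t$.*

## 4 Appendix: proofs of the theorems

### 4.1 Proof of Theorem 2.1

Constants $C,c>0$ and $\rho<1$ depend only on the quantities listed in the theorem and may change from line to line. We fix an epoch with $n$ larger than such a constant, condition on $\mathcal F_{n/2}$, and assume that $\Omega_n=\{\|\hat\mu_n-\mu_\theta\|\le r\}$ occurs.

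Put $\ell(x)=F_x(q^0(x))$ and $s(x)=F_x(q^1(x))-\ell(x)$. By (A2),

$$\kappa r\le\theta-\ell\le3Lr,\qquad\kappa r\le\ell+s-\theta\le3Lr.\tag{4.1}$$

For a curve $q$ define the kernel
$$A_i[q](x,\cdot)=\nu_i^{-1}P\big(1\{Y_t\le q(x)\}=i,\ X_{t+1}\in\cdot\mid X_t=x\big).$$
Put $A_i=A_i[\mu_\theta]$ and $A_i^a=(1-a)A_i[q^0]+aA_i[q^1]$ for $a\in[0,1]$. Then $A_0$ and $A_1$ are Markov kernels, and (4.1) gives

$$\|A_i^a-A_i\|\le Cr,\qquad\|A_i^a-A_i^{a'}\|\le Cr|a-a'|.\tag{4.2}$$

Let $\alpha_i(x,\cdot)$ be the law of the new component $S$ under $A_i(x,\cdot)$. Under $K(x,\cdot)$, the mass between the thresholds $\mu_\theta(x)$ and $\mu_\theta(x')$ equals $|F_x(\mu_\theta(x'))-F_{x'}(\mu_\theta(x'))|$. Hence (A1) gives

$$\|\alpha_i(x,\cdot)-\alpha_i(x',\cdot)\|\le C|x-x'|^\gamma.\tag{4.3}$$

We write $\pi f=\int f\,d\pi$. Suppose that $X_t$ has law $\pi$ and that the upper curve is used with probability $a$, which we call the *control*. Then $I_t=1$ with probability $\pi(\ell+as)$. Given $I_t=i$, the next state has law
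$$\Psi_i^a\pi=\frac{\pi A_i^a}{\pi A_i^a1}.$$
A *filter for the word* $v$ is a law obtained by applying these maps along the letters of $v$, with any initial law and any controls.

**Lemma 4.1.** *If $\pi_i=\Psi^{a_i}_{v_i}\pi_{i-1}$ and $\pi_i'=\Psi^{a_i'}_{v_i}\pi'_{i-1}$ for $1\le i\le l$, then*
$$\|\pi_l-\pi_l'\|\le C\rho^l\|\pi_0-\pi_0'\|+Cr\sum_{i=1}^l\rho^{l-i}|a_i-a_i'|.$$

*Proof.* Let $v$ have length $p$. By (A3), every row of $A_v$ dominates $\kappa^p\lambda_{v_p}\otimes\dots\otimes\lambda_{v_1}$. So $A_v$ contracts signed measures of mass zero by the factor $1-\kappa^p$.

The product $T=A^{a_1}_{v_1}\cdots A^{a_p}_{v_p}$ satisfies $\|T-A_v\|\le Cr$, and $A_v1=1$. Therefore
$$\Big\|\frac{\pi T}{\pi T1}-\frac{\pi'T}{\pi'T1}\Big\|\le\frac{\|(\pi-\pi')T\|+|(\pi-\pi')T1|}{\pi T1}\le\frac{1-\kappa^p+Cr}{1-Cr}\|\pi-\pi'\|.$$
The last factor is at most $1-\kappa^p/2$. By the same calculation, a single step has Lipschitz constant at most $2$. This proves the assertion for equal controls.

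By (4.2), $\|\Psi_i^a\pi-\Psi_i^{a'}\pi\|\le Cr|a-a'|$. The general case follows by changing the controls one at a time. $\square$

**Lemma 4.2.** *With conditional probability at least $1-C/n$, no denominator in Steps 1 and 2 vanishes and the following statements hold.*

*(i) For every $v\in\{0,1\}^j$ and every filter $\pi$ for $v$,*
$$|\pi\ell-\hat\ell(v)|+|\pi s-\hat s(v)|\le rn^{-c}.$$
*In particular, $\kappa r\le\hat s\le Cr$.*

*(ii) For every grid point $z$ and $i=0,1$,*
$$\sum_{z'}\big|\hat P_i(z,z')-A_i(z,\{x:[x]=z'\})\big|\le n^{-c}.$$

*Proof.* Let $\zeta_t$ be adapted with $|\zeta_t|\le1$, and let $1\le l\le C\log n$. Azuma's inequality on each residue class modulo $l$ shows that a sum of at most $n$ consecutive terms satisfies

$$\Big|\sum_t\big(\zeta_t-E[\zeta_t\mid\mathcal F_{t-l}]\big)\Big|\le C\sqrt n\log n\tag{4.4}$$

except with probability $n^{-2}$. We use (4.4) for at most $Cn$ sums.

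(i) By Lemma 4.1, two filters for $v$ differ by at most $C(\rho^j+r)\le n^{-c}$. Since $\|\ell-\theta\|+\|s\|\le Cr$, their integrals of $\ell$ and of $s$ differ by at most $Crn^{-c}$. So it suffices to treat one fixed filter $\pi$ for each $v$.

We have $P(t\in T_v\mid\mathcal F_{t-j-1})\ge\theta_*^j(1-Cr)^j\ge n^{-\delta/2}/2$. The sum $\bar N_v$ of these probabilities is therefore at least $cn^{1-\delta/2}$. By (4.4), $T_v$ has at least $\bar N_v/2$ elements.

Given $\mathcal F_{t-j-1}$ and $t\in T_v$, the law of $X_t$ is a filter for $v$. Apply (4.4) with $l=j+1$ to $1\{t\in T_v\}(H_t^0-\pi\ell)$ and divide by the size of $T_v$. This gives
$$|\hat\ell(v)-\pi\ell|\le Crn^{-c}+Cn^{-1/2+\delta/2}\log n,$$
which suffices because $r\ge n^{-1/2+\delta}$. The argument for $\hat s$ is the same.

(ii) By (A3), $P([X_t]=z\mid\mathcal F_{t-p-1})\ge\kappa^ph^d$. By (4.4), each cube is visited at least $cnh^d$ times.

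The value $[X_{t+1}]$ is determined by $[X_t]$ and $S_t$. By (4.2) and (4.3), at each visit to $z$ the vector of conditional probabilities of $\{H^0_t=i,[X_{t+1}]=z'\}$, divided by $\nu_i$, is within $C(r+h^\gamma)$ in the sum norm of the vector in (ii). Applying (4.4) with $l=1$ to each $z'$ bounds the sum in (ii) by
$$C(r+h^\gamma)+Ch^{-2d}n^{-1/2}\log n\le n^{-c}.\qquad\square$$

From now on we condition on $\mathcal F_n$ and assume the conclusions of Lemma 4.2.

We lift $\hat P_i$ to a kernel $\hat A_i$ on $\mathcal X$, which is used only in the proof. For a grid point $z$, rescale $\alpha_i(z,\cdot)$ on each grid cube of $[0,1]^m$ so that its mass becomes the corresponding entry of $\hat P_i(z,\cdot)$. If the cube had mass zero, use an atom at its centre. Let $\hat A_i(x,\cdot)$ draw the new component from this measure, with $z=[x]$, and shift the old components of $x$. By (4.3) and Lemma 4.2(ii),

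$$\|\hat A_i-A_i\|\le n^{-c}.\tag{4.5}$$

Let $R$ be the rounding kernel, which sends $x$ to $[x]$. Then $\hat A_iR=R\hat P_i$. In particular, $\hat A_u$ and $\hat P_u$ have norm at most $2$ for words of length at most $k$.

If $v$ has length $p$, then $\hat A_v(x,\cdot)$ depends on $x$ only through $[x]$, because all old components have been shifted out. Let $U_v$ be the restriction of $\hat A_v$ to starting points on the grid. For every word $u$ we obtain

$$\hat A_{uv}=R\,\hat P_u\,U_v .\tag{4.6}$$

**Lemma 4.3.** $\log D\le C(\log n)^{2/3}\log\log n$.

*Proof.* Let $v$ have length $p$. Coupling the $p$ new components one after another, (4.3) gives $\|A_v(x,\cdot)-A_v(x',\cdot)\|\le C|x-x'|^\gamma$. By (4.5), the rows $z$ and $z'$ of $\hat P_v$ differ by at most $C|z-z'|^\gamma+Cn^{-c}$.

Partition $\mathcal X$ into $n_1\le Ce^{d\sqrt{\log n}}$ cubes of side at most $e^{-\sqrt{\log n}}$. Replace all rows of $\hat P_v$ belonging to one such cube by one of them. This yields
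$$\hat P_v=P_v'+P_v'',\qquad\operatorname{rank}P'_v\le n_1,\qquad\|P_v''\|\le Ce^{-\gamma\sqrt{\log n}}.$$

Now let $l=\lceil(\log n)^{2/3}\rceil$, and let $v$ consist of $l$ blocks $v^1,\dots,v^l$ of length $p$. The matrix
$$\tilde P_v=\hat P_v-P''_{v^1}\cdots P''_{v^l}=\sum_{i=1}^lP''_{v^1}\cdots P''_{v^{i-1}}P'_{v^i}\hat P_{v^{i+1}}\cdots\hat P_{v^l}$$
has rank at most $ln_1$, and
$$\|\hat P_v-\tilde P_v\|\le\big(Ce^{-\gamma\sqrt{\log n}}\big)^l\le n^{-3}.$$

A word $u$ with length between $2pl$ and $k$ can be written as $vu'v'$, where $v$ and $v'$ have length $pl$. Then $\hat P_u$ is within $Cn^{-3}\le n^{-2}$ of $\tilde P_v\hat P_{u'}\tilde P_{v'}$. For fixed $v,v'$, the matrices $\tilde P_vT\tilde P_{v'}$ with $T$ arbitrary form a linear space of dimension at most $(ln_1)^2$.

There are $4^{pl}$ pairs $(v,v')$, and fewer than $4^{pl}$ words of length less than $2pl$. Hence
$$D_0\le4^{pl}(1+l^2n_1^2)\le\exp\big(C(\log n)^{2/3}\big).$$
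There are at most $Ck^3D_0$ building blocks, so $D\le(Ck^3D_0)^{\log\log n}$. $\square$

Next we identify the control which an informed forecaster would use. A *rule* is a function $a(w)\in[0,1]$ of the history. Fix $x_0\in\mathcal X$, write $a_{(i)}=a(\dots,w_{-i-2},w_{-i-1})$, and put
$$Z^a_w=\big(A^{a_{(k)}}_{w_{-k}}\cdots A^{a_{(1)}}_{w_{-1}}\big)(x_0,\cdot),\qquad\pi^a_w=\frac{Z_w^a}{Z_w^a1}.$$

**Lemma 4.4.** *There are a rule $a^*$ with values in $[c_0,1-c_0]$, where $c_0=\kappa/(6L)$, and a vector $b\in\mathbb R^D$ such that*

$$\pi_w^{a^*}\big(\ell+a^*(w)s\big)=\theta\quad\text{for all }w,\tag{4.7}$$

$$\|a^\circ-a^*\|\le n^{-c},\qquad\|a^\circ-a^*-\langle b,\phi\rangle\|\le1/n,\qquad|b|\le n^{-c}.\tag{4.8}$$

*Proof.* Define
$$\Gamma a(w)=\frac{\theta-\pi_w^a\ell}{\pi_w^as}.$$
By (4.1), its values lie in $[c_0,1-c_0]$. By (4.1) and Lemma 4.1,
$$\|\Gamma a-\Gamma a'\|\le C\sup_w\|\pi_w^a-\pi_w^{a'}\|\le Cr\|a-a'\|.$$
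So $\Gamma$ has a fixed point $a^*$, which satisfies (4.7). For the constant $M=\lceil3/\delta\rceil$ we have $\|a^*-\Gamma^M0\|\le(Cr)^M\le n^{-2}$. Since $\pi_w^{a^*}$ is a filter for the last $j$ letters of $w$, Lemma 4.2(i) gives the first bound in (4.8).

Call a function of $w$ *simple* if it is uniformly within $n^{-2}(\log n)^C$ of a polynomial of degree at most $C$ in the building blocks. Its values may be numbers, signed measures or signed kernels. The coefficients are then objects of the same kind; they may depend on the unknown model, but not on $w$. The following operations preserve simplicity, at the price of a larger constant:

- sums of at most $(\log n)^C$ terms;
- products of a bounded number of uniformly bounded factors;
- the map $f\mapsto1/(1+f)$ for real $f$ with $\|f\|\le n^{-c}$, since the geometric series can be truncated at a bounded order.

We show by induction on $l\le M$ that $\Gamma^l0$ is simple, with building blocks located in the last $lk$ letters. This is clear for $l=0$. Suppose that it holds for $a=\Gamma^{l-1}0$. As $Mk\le k^2$, the shifts $a_{(1)},\dots,a_{(k)}$ are simple too. Write
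$$A^{a_{(i)}}_{w_{-i}}=\hat A_{w_{-i}}+\Delta_i .$$
The kernel $\Delta_i$ is a polynomial of degree two in $w_{-i}$ and $a_{(i)}$, so it is simple. By (4.2) and (4.5), $\|\Delta_i\|\le n^{-c}$.

Expand the product which defines $Z_w^a$. For a large enough constant $M'$, the terms with more than $M'$ factors $\Delta_i$ have total norm at most $2\sum_{i>M'}(kn^{-c})^i\le n^{-2}$. At most $(k+1)^{M'}$ terms remain. Each is a product of at most $M'$ factors $\Delta_i$ and at most $M'+1$ factors $\hat A_u$, where $u$ is a subword at a fixed position.

These factors are simple. If $u$ has length at most $p$, then $\hat A_u$ is a polynomial of degree at most $p$ in the letters. Otherwise write $u=u'v$ with $v$ of length $p$, use (4.6), and replace $\hat P_{u'}$ by its approximant in $\mathcal M$. This changes $\hat A_u$ by at most $2n^{-2}$. The result is linear in the $\chi_i(u')$ and of degree at most $p$ in the letters of $v$. Thus $Z^a_w$ is simple.

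Finally,
$$\Gamma a(w)=\frac{Z_w^a\big((\theta-\ell)/r\big)\cdot r/\hat s(w)}{Z_w^a(s/r)\cdot r/\hat s(w)}.$$
All four factors are bounded and simple. The denominator equals $(Z^a_w1)(\pi^a_ws)/\hat s(w)$, which is $1+O(kr+n^{-c})$ by (4.2) and Lemma 4.2(i). So $\Gamma a$ is simple, and the induction is complete.

For large $n$, the space $\mathcal E$ contains all polynomials of the bounded degree obtained, and it contains $a^\circ$. This gives the second bound in (4.8). The third follows from the first two and (2.2). $\square$

Let $Q_g$ be the law of the violations under $Q$ given $G=g$. Integrals over $\mathcal G$ are taken with respect to the uniform probability measure.

**Lemma 4.5.** *We have $\int_{\mathcal G}Q_g\,dg=\nu^n$ and $E_Q\sum_tu_t(G)^2\le CD\log n$.*

*Proof.* By (2.3), $E_Q[u_t(G)\mid I_{n+1},\dots,I_{t-1}]=0$. This proves the first claim.

Write $\mathrm{KL}$ for the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality,
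$$2E_Q\sum_tu_t(G)^2\le\int_{\mathcal G}\mathrm{KL}(Q_g,\nu^n)\,dg .$$
Since $\nu^n$ is the mixture of the $Q_g$, the right-hand side does not decrease if $\nu^n$ is replaced by any other law $\bar Q$. We now use the covering argument of Yang and Barron (1999). Divide $\mathcal G$ into $n^D$ equal cubes, and let $\bar Q$ be the average of $Q_{g_0}$ over their centres $g_0$. If $g$ lies in the cube with centre $g_0$, then $|u_t(g)-u_t(g_0)|\le1/n$ on every path. Therefore
$$\mathrm{KL}(Q_g,\bar Q)\le D\log n+\mathrm{KL}(Q_g,Q_{g_0})\le D\log n+C/n.\qquad\square$$

**Proof of Theorem 2.1.** Let $P_g$ be the true law of $(I_{n+1},\dots,I_{2n})$ given $\mathcal F_n$ and $G=g$. We compare $P_g$ with $Q_{g+b}$ for $g\in\mathcal G'=\mathcal G\cap(\mathcal G-b)$.

By (2.4) and Lemma 4.4, $a_t\in[0,1]$. For fixed $g$, the control $a_t$ is a function of the past violations. So the conditional probability of $I_t=1$ under $P_g$ is
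$$\theta_t=\pi_t(\ell+a_ts),$$
where $\pi_{n+1}$ is the point mass at $X_{n+1}$ and $\pi_{t+1}=\Psi_{I_t}^{a_t}\pi_t$.

The following estimates hold on every binary path. Put $u_t=u_t(g+b)$, $\varepsilon_t=a_t-a^*(W_t)$ and $\pi_t^*=\pi_{W_t}^{a^*}$. By (2.4) and (4.8),

$$|\hat s(W_t)\varepsilon_t-u_t|\le1/n,\qquad r|\varepsilon_t|\le C(|u_t|+1/n).\tag{4.9}$$

By (4.7),
$$\theta_t-\theta=(\pi_t-\pi_t^*)\big(\ell-\theta+a^*(W_t)s\big)+\varepsilon_t\,\pi_ts .$$

Let $t>n+k$. Both $\pi_t$ and $\pi_t^*$ are filters for $I_{t-k}\dots I_{t-1}$, and their controls differ by $\varepsilon_{t-k},\dots,\varepsilon_{t-1}$. By (4.1) and Lemma 4.1, the first term has absolute value at most
$$Cr\Big(\rho^k+r\sum_{i=1}^k\rho^i|\varepsilon_{t-i}|\Big).$$
By Lemma 4.2(i), the second term differs from $\hat s(W_t)\varepsilon_t$ by at most $rn^{-c}|\varepsilon_t|$. With (4.9) and $\rho^k\le1/n$, we get
$$|\theta_t-\theta-u_t|\le\frac Cn+Cn^{-c}\sum_{i=0}^k\rho^i|u_{t-i}|.$$

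For $n<t\le n+k$ the left-hand side is at most $Cr$. Squaring, summing and using $kr^2\le n^{-c}$ gives
$$\sum_t(\theta_t-\theta-u_t)^2\le Cn^{-c}\Big(1+\sum_tu_t^2\Big).$$
The $\theta_t$ are bounded away from $0$ and $1$. So the chain rule yields
$$\mathrm{KL}(Q_{g+b},P_g)\le Cn^{-c}\Big(1+E_{Q_{g+b}}\sum_tu_t(g+b)^2\Big).$$
We integrate over $\mathcal G'$ and substitute $g+b$ for $g$. Lemma 4.5 then gives
$$\int_{\mathcal G'}\mathrm{KL}(Q_{g+b},P_g)\,dg\le Cn^{-c}D\log n.$$

The sets $\mathcal G\setminus\mathcal G'$ and $\mathcal G\setminus(\mathcal G'+b)$ have probability at most $D^2|b|\log n$ each. By the first part of Lemma 4.5 and the inequalities of Pinsker and Jensen,

$$d_{TV}\Big(\int_{\mathcal G}P_g\,dg,\ \nu^n\Big)\le CD^2n^{-c}\log n+C\big(n^{-c}D\log n\big)^{1/2}.\tag{4.10}$$

By Lemma 4.3, this is at most $n^{-c}$ for a smaller $c$. The mixture on the left is the conditional law of $(I_{n+1},\dots,I_{2n})$ given $\mathcal F_n$.

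Now construct $(B_{n+1},\dots,B_{2n})$ epoch by epoch. Using fresh auxiliary randomness, take a maximal coupling of this conditional law with $\nu^n$. Each block has law $\nu^n$ given $\mathcal F_n$ and the earlier blocks, so the $B_t$ are i.i.d.

By Lemma 4.2 and (4.10), the probability that $\Omega_n$ occurs and the two blocks differ is at most $Cn^{-c}$. Enlarging $C$ takes care of small $n$. Summation over the epochs $n>N/2$ proves (2.6), and the last assertion follows as $N\to\infty$. $\square$

### 4.2 Proof of Theorem 2.2

By Theorem 2.1, it suffices to find an estimate with
$$\|\hat\mu_n-\mu_\theta\|\le r_n:=C(\log n/n)^{\beta/(2\beta+d)}$$
outside an event of probability $C/n$. This $r_n$ satisfies (B1) for small $\delta$. We use a standard construction based on signs; compare Dümbgen and Johns (2004).

Partition $\mathcal X$ into cubes $\Lambda$ of side $h\asymp(\log n/n)^{1/(2\beta+d)}$. Apply (A3) and Chernoff's bound along times spaced $p$ apart. With probability at least $1-C/n$, every cube is visited at least $cnh^d$ times up to time $n/2$.

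For a curve $q$, let $H_\Lambda(q)$ be the average of $1\{Y_t\le q(X_t)\}-\theta$ over the visits to $\Lambda$, and let it be zero if there are none. It is monotone in $q$. For fixed $q$, apply Azuma's inequality along the successive visits, with a union bound over the cubes and the number of visits. With probability at least $1-C/n$, every $H_\Lambda(q)$ is within $\varepsilon=C_1h^\beta$ of the corresponding average of $F_{X_t}(q(X_t))-\theta$. The constant $C_1$ does not depend on $q$. We use this for the four curves $\mu_\theta\pm1/n$ and $\mu_\theta\pm4\varepsilon/\kappa$.

Let $\hat\mu_n$ minimize $\max_\Lambda|H_\Lambda(q)|$ over a finite $1/n$-net in $\Sigma(\beta,L)$. Some member of the net lies between $\mu_\theta-1/n$ and $\mu_\theta+1/n$. By monotonicity and (A2), the minimum is at most $\varepsilon+L/n\le2\varepsilon$. On the other hand,
$$H_\Lambda(\mu_\theta+4\varepsilon/\kappa)\ge3\varepsilon,\qquad H_\Lambda(\mu_\theta-4\varepsilon/\kappa)\le-3\varepsilon .$$
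By monotonicity and the continuity of $\hat\mu_n-\mu_\theta$, every $\Lambda$ therefore contains a point at which $|\hat\mu_n-\mu_\theta|\le4\varepsilon/\kappa$.

Consider a cube of side $Mh$ composed of small cubes. On it, $\hat\mu_n-\mu_\theta$ is within $C(Mh)^\beta$ of a Taylor polynomial $T$ of degree less than $\beta$. Let $\|T\|$ be the supremum of $|T|$ on this cube. By Markov's inequality for polynomials, $T$ oscillates by at most $C\|T\|/M$ on each small cube. For a large constant $M$, this gives
$$\|T\|\le\tfrac12\|T\|+4\varepsilon/\kappa+C(Mh)^\beta .$$
Such cubes cover $\mathcal X$, so $\|\hat\mu_n-\mu_\theta\|\le Ch^\beta$. $\square$

### 4.3 Proof of Theorem 2.3

*The models.* Partition $[0,1]^d$ into cubes $\Lambda$ of side $h\asymp n^{-1/d}$. Let $\psi\ne0$ be smooth and supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_\Lambda$ be $\psi$ transported to $\Lambda$. For signs $\tau_\Lambda$ put
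$$g=\sum_\Lambda\tau_\Lambda\psi_\Lambda,\qquad\mu_\theta=\varepsilon g,\qquad\varepsilon=c_1h^\beta .$$
For small $c_1$ we have $\mu_\theta\in\Sigma(\beta,1)$. Since $\beta<d/2$, there is a $\delta>0$ such that $\eta=n^{-\delta}$ satisfies $\sqrt n\,\eta\varepsilon\to\infty$.

Put $\bar\theta=1-\theta_*/2$, $C_1=3/\log(1/\bar\theta)$ and $k=\lceil C_1\log n\rceil$. Let $e_t$ be i.i.d. with density $f$, and $\xi_t=1\{e_t\le0\}$. Take a table $\omega:\{0,1\}^k\to\{-1,1\}$. Given all innovations, let the $X_t$ be independent with densities
$$1+\eta\,\omega(\xi_{t-k},\dots,\xi_{t-1})\,g(x).$$

This process is stationary. The past up to time $0$ affects only the conditional laws of $X_1,\dots,X_k$, each by at most $\eta$ in $d_{TV}$. So the $\varphi$-mixing coefficients are at most $k\eta$ up to lag $k$, and zero afterwards. For $\rho=e^{-\delta/(2C_1)}$ and large $n$ we have $k\eta\le\rho^k$. All these models then belong to $\mathcal P(\beta,\rho)$.

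*The test.* Let
$$T=\sum_{t=n+k+1}^{2n}\omega(I_{t-k},\dots,I_{t-1})(I_t-\theta),\qquad\Theta_n=n\eta\varepsilon f_0\int\psi^2 .$$
Under $\nu^n$ we have $ET^2\le n=o(\Theta_n^2)$ for every $\omega$. Now draw all $\tau_\Lambda$ and all entries of $\omega$ as independent fair signs. It suffices to show that $T/\Theta_n\to-1$ in probability. For then some deterministic choice of $\tau$ and $\omega$ for each $n$ gives the event $\{T\le-\Theta_n/2\}$ a probability tending to one, while its $\nu^n$-probability tends to zero.

By the accuracy assumption, we may truncate $q_t$, $n<t\le2n$, to $[-b_n,b_n]$ with $b_n=\epsilon_n+\varepsilon$. This changes the violations only with probability $o(1)$, uniformly over the models. The conditional probability of $I_t\ne\xi_t$ is then at most $Cb_n=o(1/k)$.

*Fresh signs.* Consider a modified experiment in which the density of $X_t$ uses a fresh fair sign $\omega_t$ in place of the table entry. In $T$ we use the same sign $\omega_t$ on the event
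$$\Xi_t=\{(I_{t-k},\dots,I_{t-1})=(\xi_{t-k},\dots,\xi_{t-1})\},$$
and another fresh sign otherwise. Reveal the entries of the table only when they are needed. The two experiments can then be coupled until a word is needed which was already needed at an earlier time.

In the modified experiment, each $\xi_t$, and each $I_t$ with $t>n$, takes any value prescribed by the past with conditional probability at most $\bar\theta$. So two words needed at different times agree with probability at most $\bar\theta^k\le n^{-3}$, even if they overlap. The coupling thus fails with probability $O(1/n)$, and we may work in the modified experiment.

*The drift.* Write $q_t=q_t(X_t)$, where the function $q_t(\cdot)$ is determined by $(X_i,Y_i)_{1\le i<t}$ and the forecaster's random numbers. Condition on $\tau$, on these random numbers and on everything generated before $\omega_t$ and $X_t$. The $t$-th term of $T$ then has mean

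$$1_{\Xi_t}\,\eta f_0\Big(\int gq_t-\varepsilon\int\psi^2\Big),\tag{4.11}$$

and $P(\Xi_t)\ge1-Ckb_n\to1$.

After averaging over the unobserved $\omega_t$, the $X_t$ are i.i.d. uniform and independent of $\tau$ and the innovations. Given $(X_i,Y_i)_{1\le i<t}$, the $\tau_\Lambda$ are therefore independent, with means $\bar\tau_\Lambda$ say. Here $E|\bar\tau_\Lambda|$ is the distance $d_{TV}$ between the laws of the data under $\tau_\Lambda=1$ and $\tau_\Lambda=-1$. As $f$ has bounded variation, it is at most $Cnh^d\varepsilon\le C\varepsilon$.

Since $|\int\psi_\Lambda q_t|\le b_nh^d$, bounding the conditional mean and the conditional variance gives
$$E\Big|\int gq_t\Big|\le Cb_n\varepsilon+b_nh^{d/2}=o(\varepsilon).$$
The sum of the terms (4.11) is thus $-\Theta_n(1+o_P(1))$. The remaining martingale part of $T$ is $O_P(\sqrt n)=o_P(\Theta_n)$. $\square$

### 4.4 Proof of Proposition 3.1

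Let $\Phi$ be the standard normal distribution function, and put $z_t=\Phi(q_t-\vartheta)-\theta$. Consider the events
$$\Omega_\vartheta=\Big\{\sum z_t^2<\infty\Big\}=\Big\{\sum\big(q_t-\Phi^{-1}(\theta)-\vartheta\big)^2<\infty\Big\}.$$
They are disjoint for different $\vartheta$.

Let $Q$ be the law under which $Y_t$, given the past and the random numbers, is $N(q_t-\Phi^{-1}(\theta),1)$. On $\Omega_\vartheta$, the likelihood ratio of $Q$ to $P_\vartheta$ converges $P_\vartheta$-almost surely to a positive limit. So $P_\vartheta(\Omega_\vartheta)>0$ implies $Q(\Omega_\vartheta)>0$, and this can happen for only countably many $\vartheta$.

For any other $\vartheta$, consider the event that $\sum z_t^2=\infty$ and
$$\frac{\sum_{t\le n}z_t(I_t-\theta)}{\sum_{t\le n}z_t^2}\to1 .$$
By the strong law for martingales, it has $P_\vartheta$-probability one. Under a law with conditional violation probability $\theta$, the same ratio tends to zero almost surely on $\{\sum z_t^2=\infty\}$. $\square$
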